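# Modelling Relational Dependencies with Wide Bilinear Embeddings: An Exact Characterisation on Finite Sets of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear models complete a knowledge graph by fitting a vector to each entity and predicting triples from these vectors. It has remained open which relational dependencies can be captured in this way. We answer this question for models that minimise the logistic loss with weight decay, treat all unobserved triples as negative examples, and are *wide*, meaning that each relation matrix consists of sufficiently many copies of one block. Fix a finite set of graphs, each with at least three entities, over an identity relation and at least three other relations. We show that a completion of these graphs can be produced by such a model, with separate matrices for prediction, if and only if it is definable in three-variable counting logic. The matrices may depend on the set of graphs. The positive direction covers recursive and non-monotonic rules, and it fails for the squared loss. Its proof uses Ax's theorem on the exponential function to show that minimising the logistic loss implicitly carries out the two-dimensional Weisfeiler–Leman algorithm.

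## 1. Introduction

Knowledge graph embeddings are expected to predict missing triples by exploiting dependencies between relations. For instance, we may want the predictions to reflect the rule $\textit{parent}(x,y)\wedge\textit{ancestor}(y,z)\rightarrow\textit{ancestor}(x,z)$, or the default that people live where they work unless they are known to live elsewhere. In bilinear models such as RESCAL (Nickel et al., 2011) and ComplEx (Trouillon et al., 2016), such knowledge has to be stored in one matrix per relation. If a rule must hold for *all* vectors in the space, these models cannot even capture arbitrary relation hierarchies (Gutiérrez-Basulto and Schockaert, 2018). This has motivated models that are designed around rules. For example, the model of Pavlović et al. (2024) captures left-regular rule bases, as well as bounded inference with arbitrary closed path rules.

Schockaert (2021) proposed a weaker requirement: the vectors that are actually *fitted to the known facts* should predict exactly the consequences of those facts. He studied entities that are embedded by pooling fixed attribute vectors, and found that sigmoid based embeddings fail on simple sets of Horn rules. He also noted that in bilinear models the attribute vectors themselves depend on the other entities, and asked which relational dependencies can then be captured.

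In this paper, we give an exact answer for wide models with the logistic loss, on any finite set of graphs that meets the mild conditions of Section 2. The dependencies that can be captured are those definable in $C^3$, the three-variable fragment of first-order logic with counting quantifiers. Beyond the identity relation, we need no auxiliary relations or entities, and there are no bias terms or neural network layers. In particular, the propositional counterexamples do not carry over to this setting, whereas a single rule with four variables gives a new one.

Characterisations of this kind are known for graph neural networks. Huang et al. (2023) describe conditional message passing networks by a local variant of the two-dimensional Weisfeiler–Leman algorithm and by a fragment of $C^3$. Chen et al. (2022) interpret gradient descent on factorisation models as message passing. Closest to our negative result is the theorem of Qian and Morris (2026) that minimum-norm solutions of linear semidefinite programs respect Weisfeiler–Leman colours, and we obtain that direction by standard means.

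Our main contribution is the converse. A bilinear model has no layers in which the rounds of an algorithm could be programmed, so we study how its optimum moves when the weight decay changes. Transcendence theorems have previously been applied to the expressivity of message passing (Bravo et al., 2024) and self-attention (Marcotte and Bruna, 2026). Here we apply one to the optimality conditions of training.

## 2. Problem Setting

Let $\mathcal R=\mathcal R_0\cup\{\mathit{eq}\}$ be a finite set of relations, with $\mathit{eq}\notin\mathcal R_0$ and $|\mathcal R_0|\ge3$. We fix a non-empty finite set $\mathcal G$ of finite knowledge graphs over $\mathcal R$. Each graph has at least three entities, and its $\mathit{eq}$-triples are exactly the self-loops $(e,\mathit{eq},e)$. For instance, $\mathcal G$ could contain all such graphs with at most $N$ entities, up to isomorphism.

Let $D$ be the set of pairs of entities from the same graph, treating different graphs as disjoint. We view $\mathbb M=\mathbb R^D$ as the algebra of block-diagonal matrices with one block per graph, with inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $A_r\in\mathbb M$ for the adjacency matrix of $r$, and $J$ for the matrix that equals 1 on all of $D$. Thus $A_{\mathit{eq}}=I$, and $\tau_r=2A_r-J$ contains the $\pm1$ labels of the $r$-triples.

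**Embedding and Labelling Functions.** A model of size $k$ has a matrix $W_r\in\mathbb R^{k\times k}$ for each $r\in\mathcal R$. An entity vector $\mathbf e$ consists of $k$ *components* $\mathbf e^i\in\mathbb R^m$, and the score of $(e,r,f)$ is
$$S_r(e,f)=\mathbf e^\top(W_r\otimes I_m)\mathbf f=\sum_{i,j}W_r[i,j]\;\mathbf e^i\cdot\mathbf f^j .$$
This is a RESCAL model of dimension $km$. The block form and the self-loops are also used by Pavlović et al. (2024). We assume that models are *wide*, i.e. $m>kn$ whenever $\mathcal G$ contains a graph with $n$ entities. Each graph is embedded by minimising
$$\sum_{r\in\mathcal R}\sum_{e,f}\log\big(1+\exp(-\tau_r(e,f)S_r(e,f))\big)+\tfrac12\sum_e\|\mathbf e\|^2\tag{1}$$
over its entity vectors, with $W$ fixed. Multiplying the weight decay term by $\kappa>0$ amounts to replacing $W$ by $W/\kappa$ and rescaling the vectors, so its coefficient is no restriction.

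As in Schockaert (2021), the labelling function has its own parameters: for $r\in\mathcal R_0$, the triple $(e,r,f)$ is predicted iff $\mathbf e^\top(\tilde W_r\otimes I_m)\mathbf f\ge\lambda_r$. Section 5 shows that these can be dispensed with if inverse triples are added.

**Consequence Operators.** A *completion* $Q$ assigns to each $G\in\mathcal G$ a set $Q(G)$ of $\mathcal R_0$-triples over the entities of $G$, such as its closure under some rule base. A model *simulates* $Q$ if, for every $G\in\mathcal G$, every minimiser of (1) predicts exactly $Q(G)$.

**Invariance.** The two-dimensional (folklore) Weisfeiler–Leman algorithm initially colours $(e,f)\in D$ by the relations that hold from $e$ to $f$ and from $f$ to $e$. It then repeatedly refines the colour of $(e,f)$ by the multiset of pairs $(\text{colour}(e,v),\text{colour}(v,f))$, where $v$ ranges over the entities of the same graph. Two pairs receive the same final colour iff they satisfy the same $C^3$ formulas (Cai et al., 1992).

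We call $Q$ *invariant* if, for each $r$, the final colour of $(e,f)$ determines whether $(e,r,f)\in Q(G)$. Since $\mathcal G$ is finite, this means that each relation of $Q$ is defined on $\mathcal G$ by a $C^3$ formula.

Let $\mathcal C\subseteq\mathbb M$ be the space of matrices that are constant on each final colour, and let $c=\dim\mathcal C$ be the number of these colours. Then $\mathcal C$ is the smallest subspace that contains $J$ and all $A_r$ and is closed under transposition, matrix products and entrywise products. Indeed, a refinement step splits the colours by the entries of products of their indicator matrices, and the indicator of a level set of a matrix is an entrywise polynomial in that matrix.

**Theorem 1.** *For $\mathcal R$ and $\mathcal G$ as above, a completion can be simulated by a wide bilinear model with objective (1) iff it is invariant. In that case, size $k=|\mathcal R|+c$ suffices.*

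Table 1 lists some consequences, together with a contrasting result for the squared loss.

| Dependencies | Loss | Can always be simulated |
|---|---|:-:|
| Closed path rules, with recursion | logistic | ✓ |
| Three-variable rules, with recursion and stratified negation | logistic | ✓ |
| $C^3$ formulas | logistic | ✓ |
| Four-variable Horn rules | logistic | ✗ |
| Two-variable first-order formulas | squared | ✗ |

*Table 1: Dependencies that wide bilinear models can simulate on finite sets of graphs.*

**Optimality Conditions.** For one graph, let $E_i$ be the matrix with rows $\mathbf e^i$, and let $E$ stack the $E_i$ vertically. The Gram matrix $X=EE^\top$ has blocks $X_{ij}=E_iE_j^\top$, and $S_r=\sum_{i,j}W_r[i,j]X_{ij}$. With $\sigma$ the sigmoid function, define the *residuals* $Y_r$ and the matrix $M$ by
$$Y_r(e,f)=\tau_r(e,f)\,\sigma\big(-\tau_r(e,f)S_r(e,f)\big),\qquad M=I-\sum_r\big(W_r\otimes Y_r+W_r^\top\otimes Y_r^\top\big).$$
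The following lemma is standard for factorised semidefinite problems (Burer and Monteiro, 2003; Journée et al., 2010). A proof is given in Appendix A.

**Lemma 1.** *For a wide model $W$, minimisers of (1) exist and the following hold.*

1. *$E$ is a minimiser iff $M\succeq0$ and $ME=0$. Every local minimiser is global.*
2. *All minimisers have the same scores $S(W)$ and residuals $Y(W)$.*
3. *If a sequence of models converges to $W$, any sequence of corresponding minimisers is bounded, and its accumulation points are minimisers for $W$.*

By part 3, a continuous quantity that is shared by all minimisers for $W$ changes little, uniformly over minimisers, when $W$ is perturbed. From now on, a minimiser means a choice of one minimiser per graph, and we regard $X_{ij}$, $S_r$ and $Y_r$ as elements of $\mathbb M$.

## 3. Limitations of Bilinear Embeddings

We first show that invariance is necessary. The proof is the averaging argument from symmetry reduction in semidefinite programming (see Permenter and Parrilo, 2020).

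**Proposition 1.** *Every wide model has a minimiser with $X_{ij}\in\mathcal C$ for all $i,j$. Hence every completion that it simulates is invariant.*

*Proof.* The $k\times k$ block matrices with blocks in $\mathcal C$ form an algebra $\mathcal B$, which contains the identity and is closed under transposition. Let $X$ be the Gram matrix of a minimiser, and let $\bar X$ be its orthogonal projection onto $\mathcal B$. This projection averages each block over each colour.

The spectral projector $P$ onto the negative eigenspaces of the symmetric matrix $\bar X$ is a polynomial in $\bar X$, so $P\in\mathcal B$. Therefore $\langle\bar X,P\rangle=\langle X,P\rangle\ge0$, which forces $P=0$. Thus $\bar X\succeq0$, and by wideness it is the Gram matrix of an embedding of the graphs.

The projection preserves the trace. It averages the scores over sets on which the labels are constant, so by Jensen's inequality it does not increase the sum of (1) over $\mathcal G$. Hence $\bar X$ is optimal for every graph, and its predictions depend only on colours. ∎

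**Counterexample 1.** Consider the rule that infers $s(x_1,x_2)$ from $\bigwedge_{1\le i<j\le4}r(x_i,x_j)$. Let $\mathcal G$ consist of the $4\times4$ rook's graph and the Shrikhande graph, with $r$ as the symmetric edge relation and the other relations in $\mathcal R_0$ empty. Both graphs are strongly regular with parameters $(16,6,2,2)$, so all their edges have the same colour. Every edge of the first graph lies in a 4-clique, while the second graph has no 4-clique. No wide model therefore simulates the closure under this rule.

Invariance is not sufficient if we use the squared loss of the original RESCAL model.

**Counterexample 2.** Replace the first term of (1) by $\sum_r\|S_r-A_r\|^2$. With the same encoding as above, let $G$ be a 6-cycle together with an isolated entity, and let $G'$ consist of three paths of length two joined at a common endpoint.

Both adjacency matrices have eigenvalues $2,1,1,0,-1,-1,-2$. In both cases, the all-ones vector $\mathbf 1$ is the sum of a 2-eigenvector of squared length 6 and a 0-eigenvector of squared length 1. For $G'$, these take the values $\frac12(3,2,1)$ and $\frac12(-1,0,1)$ on the centre, the middle entities and the leaves. Hence an orthogonal matrix $U$ with $U\mathbf 1=\mathbf 1$ conjugates one adjacency matrix into the other.

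The map $E_i\mapsto UE_i$ sends minimisers for $G$ to minimisers for $G'$, and preserves the sum of the labelling scores of all $s$-triples. No model can thus predict all $s$-triples in $G'$ and none in $G$. Yet this completion is defined by $\forall x\exists y\,r(x,y)$.

## 4. Modelling Invariant Dependencies with Embeddings

We now show that invariance is sufficient for the logistic loss. The main step is to find a small model whose residuals generate the algebra $\mathcal C$. We then add components from which products of residuals can be read off.

### 4.1 Varying the Weight Decay

A *Nash* function is a real-analytic function with a semialgebraic graph. We use the following standard facts (Bochnak et al., 1998, Chapter 2):

- Nash functions are closed under composition, differentiation and the implicit function theorem.
- A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial.
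- The graph of a semialgebraic function is a finite union of sets, on each of which some polynomial $P(z,y)$ vanishes while $P(z,\cdot)$ is not the zero polynomial.

We also use the theorem of Ax (1971): *if $q\ge1$ analytic germs $x_1,\dots,x_q$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(x_1,\dots,x_q,\exp x_1,\dots,\exp x_q)$ has transcendence degree at least $q+1$ over $\mathbb C$.*

For an index $i\in\mathcal R\times D$, we call $\tau_iS_i$ its *margin*. The next lemma shows that distinct margins are algebraically independent as functions of the weight decay.

**Lemma 2.** *Let $\mathcal S\subseteq\mathbb M^{\mathcal R}$ be an open ball and $g:\mathcal S\to\mathbb M^{\mathcal R}$ a Nash map. Let $S(\kappa)$ be an analytic curve in $\mathcal S$, defined on an open interval of positive reals, such that*
$$\tau_i\,\sigma(-\tau_iS_i(\kappa))=\kappa\,g_i(S(\kappa))\quad\text{for all }i.$$
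*Let $\Lambda$ be the space of all $Z$ that satisfy $\tau_iZ_i=\tau_jZ_j$ whenever the margins of $i$ and $j$ agree along the whole curve. Then every Nash function on $\mathcal S$ that vanishes on the curve vanishes on $\Lambda\cap\mathcal S$. In particular, $g(\Lambda\cap\mathcal S)\subseteq\Lambda$.*

*Proof.* Let $x_1,\dots,x_p$ be the distinct functions among the margins, and let $b_j=\sigma(-x_j)/\kappa$. We work in the field of meromorphic germs at a point of the interval. The $b_j$ are distinct and non-zero, and
$$\exp x_j=\frac{1-\kappa b_j}{\kappa b_j}.\tag{2}$$

By assumption, $b_j$ is a semialgebraic function of $x_1,\dots,x_p$. One of the finitely many pieces of its graph is visited for uncountably many $\kappa$. By analyticity, the corresponding polynomial equation then holds identically, and its coefficients do not all vanish identically. Hence $K=\mathbb C(x_1,\dots,x_p,b_1,\dots,b_p)$ is algebraic over $\mathbb C(x_1,\dots,x_p)$.

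Let $q$ be the dimension of the $\mathbb Q$-span of the $x_j$ modulo constants. We have $q\ge1$, since otherwise both $b_j$ and $\kappa b_j$ would be constant. The transcendence degree of $K$ is at most $q$. By (2) and Ax's theorem, that of $K(\kappa)$ is at least $q+1$. It follows that $K$ has transcendence degree exactly $q$, and that $\kappa$ is transcendental over $K$.

Suppose that $\sum_jn_jx_j$ is constant for some integers $n_j$. Then
$$\prod_j\left(\frac{1-\kappa b_j}{\kappa b_j}\right)^{n_j}$$
is a non-zero constant. As a rational function of the indeterminate $\kappa$ over $K$, this product has order $n_j$ at $1/b_j$, because these points are distinct and non-zero. Thus every $n_j$ is 0. We conclude that $q=p$, so $x_1,\dots,x_p$ are algebraically independent.

The $p$ margins are linear coordinates on $\Lambda$, so no non-zero polynomial on $\Lambda$ vanishes on the curve. If a Nash function vanishes on the curve, its zero set therefore has non-empty interior in $\Lambda\cap\mathcal S$. By analyticity, it vanishes on all of this convex set. The last claim follows by considering $\tau_ig_i-\tau_jg_j$ for indices whose margins agree. ∎

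### 4.2 A Family of Small Models

Let $k=|\mathcal R|+1$, with the components indexed by $\{0\}\cup\mathcal R$. In the *base model* $W^\gamma$, the only non-zero entry of $W_r$ is $W_r[r,0]=\gamma_r$, so that $S_r(e,f)=\gamma_r\,\mathbf e^r\cdot\mathbf f^0$. For such models, weight decay acts as a nuclear norm penalty on the scores (Srebro et al., 2004). The following lemma, proved in Appendix B, extends this penalty to all nearby models. We write $\nabla$ for the gradient with respect to $S$.

**Lemma 3.** *There are an open ball $\mathcal W$ in the space of all models of size $|\mathcal R|+1$, centred at a base model, an open ball $\mathcal S\subseteq\mathbb M^{\mathcal R}$, and a Nash function $\Omega$ on $\mathcal S\times\mathcal W$, with the following properties.*

1. *For $S\in\mathcal S$, the matrix $S_{\mathit{eq}}$ is invertible and $S_{\mathit{eq}}(S_{\mathit{eq}}^\top S_{\mathit{eq}})^{-1/2}$ is non-zero at every pair in $D$.*
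2. *For $W\in\mathcal W$, all minimisers have the same block $X_{00}$, which is invertible. The scores $S(W)$ lie in $\mathcal S$ and are analytic in $W$. For $\kappa$ close to 1,*
$$Y(W/\kappa)=\kappa\,\nabla\Omega(S(W/\kappa),W).$$
3. *Every base model $W^\gamma\in\mathcal W$ has all $\gamma_r>0$. Put $w_r=\gamma_r^{-2}$ and $\rho=(\sum_rw_rS_r^\top S_r)^{1/2}$. At $(S,W^\gamma)$, for every $S\in\mathcal S$,*
$$\Omega=\operatorname{tr}\rho,\qquad(\nabla\Omega)_r=w_rS_r\rho^{-1},\qquad\frac{\partial\Omega}{\partial W_r[i,j]}=-w_r\langle S_r\rho^{-1},X_{ij}\rangle,$$
*where $X_{00}=\rho$, $X_{s0}=X_{0s}^\top=S_s/\gamma_s$ and $X_{st}=S_s\rho^{-1}S_t^\top/(\gamma_s\gamma_t)$.*

Call two indices in $\mathcal R\times D$ *equivalent* if their margins under $S(W)$ agree for all $W\in\mathcal W$. Let $\Lambda$ be the space of all $Z$ with $\tau_iZ_i=\tau_jZ_j$ for equivalent $i,j$. It contains $\tau$ and every $S(W)$ with $W\in\mathcal W$.

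Let $\mathcal W^\circ\subseteq\mathcal W$ consist of the models for which inequivalent indices have different margins. By analyticity, this set is dense and has full measure. For $W\in\mathcal W^\circ$, Lemma 2 applies to the curve $S(W/\kappa)$, with $g=\nabla\Omega(\cdot,W)$ and with this same space $\Lambda$. By continuity in $W$, we obtain
$$\nabla\Omega(S,W)\in\Lambda\qquad\text{for all }S\in\Lambda\cap\mathcal S\text{ and }W\in\mathcal W.\tag{3}$$
Note that $S$ and $W$ vary independently in (3). This forces strong closure properties on $\Lambda$.

**Proposition 2.** *We have $\Lambda=\bigoplus_{r\in\mathcal R}\Lambda_r$ for subspaces $\Lambda_r\subseteq\mathbb M$, with $\Lambda_r=\mathcal C$ for all $r\in\mathcal R_0$. In particular, for almost every $W\in\mathcal W$ and each $r\in\mathcal R_0$, two $r$-triples have the same margin iff their entity pairs have the same colour.*

*Proof.* Consider (3) and its derivatives with respect to the entries of $W$, at the base models in $\mathcal W$. By Lemma 3, after removing non-zero constant factors, the gradients of the following functions belong to $\Lambda$ at every $S\in\Lambda\cap\mathcal S$:
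$$\operatorname{tr}\rho\qquad\text{and}\qquad\langle S_r\rho^{-1},Z\rangle\quad\text{for }Z\in\{\rho,\ S_s,\ S_s^\top,\ S_s\rho^{-1}S_t^\top\}.\tag{4}$$
Here $r,s,t\in\mathcal R$ are arbitrary, and the weights $w$ in $\rho$ range over an open set.

For fixed $S$, these gradients are analytic in $w$ on the open convex set where $\sum_rw_rS_r^\top S_r\succ0$. They thus belong to $\Lambda$ throughout that set. From now on, we take $w_{\mathit{eq}}=1$ and $w_r=0$ for $r\in\mathcal R_0$, so that $\rho=(S_{\mathit{eq}}^\top S_{\mathit{eq}})^{1/2}$ depends only on $S_{\mathit{eq}}$.

*Splitting by relation.* The support of any element of $\Lambda$ is a union of equivalence classes. The gradient of $\operatorname{tr}\rho$ equals $S_{\mathit{eq}}\rho^{-1}$ in position $\mathit{eq}$ and is zero elsewhere. By Lemma 3(1), $\{\mathit{eq}\}\times D$ is thus a union of classes, and we may replace the $\mathit{eq}$-part of any element of $\Lambda$ by zero.

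Doing so for the gradient of (4) with $r\in\mathcal R_0$ and $Z=S_{\mathit{eq}}$ leaves $S_{\mathit{eq}}\rho^{-1}$ in position $r$ and zero elsewhere. Hence each $\{r\}\times D$ is a union of classes. This gives $\Lambda=\bigoplus_r\Lambda_r$ and
$$S_{\mathit{eq}}\rho^{-1}\in\Lambda_r.\tag{5}$$

*Closure under transposition and products.* Keep $S_{\mathit{eq}}$ fixed. The $\mathcal R_0$-parts of the gradients of (4) are polynomials in $(S_r)_{r\in\mathcal R_0}$. Their membership in the spaces $\Lambda_r$ therefore extends from an open set to all choices of $S_r\in\Lambda_r$. For distinct $r,s,t\in\mathcal R_0$, the part in position $r$ yields the following.

- $Z=\rho$ gives $I\in\Lambda_r$.
- $Z=S_r$ gives $\Lambda_r\rho^{-1}\subseteq\Lambda_r$. Comparing dimensions, $\Lambda_r\rho^{-1}=\Lambda_r=\Lambda_r\rho$.
- $Z=S_s$ gives $\Lambda_s=\Lambda_s\rho^{-1}\subseteq\Lambda_r$. All $\Lambda_r$ with $r\in\mathcal R_0$ thus equal one space $\Lambda_0$.
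- $Z=S_s^\top$ gives $S_s^\top\rho^{-1}\in\Lambda_0$, so $\Lambda_0$ is closed under transposition.
- $Z=S_s\rho^{-1}S_t^\top$, with $S_s=B\rho$ and $S_t=B'^\top$, gives $BB'\rho^{-1}\in\Lambda_0$ for all $B,B'\in\Lambda_0$. So $\Lambda_0$ is closed under matrix products.

*Identifying $\Lambda_0$.* From (5) and $\Lambda_0\rho=\Lambda_0$ we find $S_{\mathit{eq}}\in\Lambda_0$. This holds for every $S\in\Lambda\cap\mathcal S$, so $\Lambda_{\mathit{eq}}\subseteq\Lambda_0$. Since $\tau\in\Lambda$, the space $\Lambda_0$ contains $2I-J$ and each $2A_r-J$. As it contains $I$, it contains $J$ and each $A_r$.

For $r\in\mathcal R_0$, the fact that $J\in\Lambda_r$ means that equivalent indices in $\{r\}\times D$ have equal labels. Thus $\Lambda_0$ consists of the matrices that are constant on the classes of a partition of $D$, and it is closed under entrywise products. By the minimality of $\mathcal C$, we have $\mathcal C\subseteq\Lambda_0$.

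Conversely, by Proposition 1 and Lemma 1(2), pairs of the same colour have the same labels and scores in every model. Hence $\Lambda_0\subseteq\mathcal C$. ∎

### 4.3 Reading Off the Predictions

**Lemma 4.** *For some $W^*\in\mathcal W$, the matrices $Y_r(W^*)$ with $r\in\mathcal R_0$ generate $\mathcal C$ as a unital algebra.*

*Proof.* For $B\in\mathbb M^{\mathcal R_0}$, form the matrix whose columns are all products of fewer than $c$ of the $B_r$, including the empty product. Let $\Delta(B)$ be the sum of the squares of its $c\times c$ minors. A tuple in $\mathcal C^{\mathcal R_0}$ generates $\mathcal C$ iff $\Delta(B)\neq0$. This condition is unaffected by multiplying the $B_r$ by non-zero scalars. We apply $\Delta$ to $\mathcal R$-tuples by ignoring their $\mathit{eq}$-part.

Suppose that $\Delta(Y(W))=0$ throughout $\mathcal W$. For $W\in\mathcal W^\circ$, the Nash function $S\mapsto\Delta(\nabla\Omega(S,W))$ then vanishes on the curve $S(W/\kappa)$. By Lemma 2 it vanishes on $\Lambda\cap\mathcal S$, and by continuity this holds for all $W\in\mathcal W$.

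At the base models, we obtain $\Delta((S_r\rho^{-1})_{r\in\mathcal R_0})=0$. As in the previous proof, this identity extends analytically to $\rho=(S_{\mathit{eq}}^\top S_{\mathit{eq}})^{1/2}$, and then polynomially to all $S_r\in\mathcal C$. Since $\mathcal C\rho^{-1}=\mathcal C$, no tuple in $\mathcal C^{\mathcal R_0}$ generates $\mathcal C$.

However, $\mathcal C$ is semisimple, as it is closed under transposition, and every finite-dimensional semisimple real algebra is generated by two elements (Albert, 1944). This is a contradiction. ∎

*Proof of Theorem 1.* Necessity is Proposition 1. For sufficiency, let $Q$ be invariant. Take $W^*$ from Lemma 4, with residuals $Y^*$ and block $\rho^*=X_{00}$. By Lemma 3(2) and Proposition 1, $\rho^*$ is invertible and belongs to $\mathcal C$.

For a word $\pi=r_1\cdots r_l$ over $\mathcal R_0$, write $Y^*_\pi=Y^*_{r_1}\cdots Y^*_{r_l}$. Start with the set $\Pi$ that contains only the empty word. As long as possible, add a word $r\pi$ with $\pi\in\Pi$ whose product is linearly independent of those already chosen. The final span contains $I$ and is closed under left multiplication by the generators. Hence $|\Pi|=c$, and the matrices $Y^*_\pi\rho^*$ with $\pi\in\Pi$ form a basis of $\mathcal C$.

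Add a new component $\hat\pi$ for each non-empty $\pi\in\Pi$, and let $\hat\pi=0$ for the empty word. Extend $W^*$ by putting $W_r[\widehat{r\pi},\hat\pi]=\varepsilon$ whenever $r\pi\in\Pi$, with all other new entries zero. This model has size $|\mathcal R|+c$.

For $\varepsilon=0$, the new components of any minimiser vanish, and the old ones form a minimiser for $W^*$. By Lemma 1(3), we thus have $Y\to Y^*$ and $X_{00}\to\rho^*$ as $\varepsilon\to0$, uniformly over minimisers.

The rows of $ME=0$ for the new components read
$$E_{\widehat{r\pi}}=\varepsilon Y_rE_{\hat\pi}+\varepsilon\sum_{s:\,sr\pi\in\Pi}Y_s^\top E_{\widehat{sr\pi}}.$$
For $\varepsilon>0$, put $Z_\pi=\varepsilon^{-|\pi|}X_{\hat\pi0}$. Multiplying on the right by $E_0^\top$ gives
$$Z_{r\pi}=Y_rZ_\pi+\varepsilon^2\sum_{s:\,sr\pi\in\Pi}Y_s^\top Z_{sr\pi},$$
with $Z_\pi=X_{00}$ for the empty word. As $\varepsilon\to0$, this linear system converges to a triangular system with unit diagonal, whose solution is $(Y_\pi^*\rho^*)_{\pi\in\Pi}$. Hence $Z_\pi\to Y_\pi^*\rho^*$, uniformly over minimisers.

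For $r\in\mathcal R_0$, let $Q_r(e,f)=1$ if $(e,r,f)$ belongs to the completion, and $Q_r(e,f)=-1$ otherwise. By invariance, $Q_r\in\mathcal C$, so $Q_r=\sum_\pi a_{r\pi}Y^*_\pi\rho^*$ for some reals $a_{r\pi}$. Set $\tilde W_r[\hat\pi,0]=a_{r\pi}\varepsilon^{-|\pi|}$, with all other entries zero, and $\lambda_r=0$. The labelling scores are then $\sum_\pi a_{r\pi}Z_\pi$. For sufficiently small $\varepsilon>0$, they are entrywise within $1/2$ of $Q_r$ for every minimiser, so the model simulates $Q$. ∎

## 5. Monotonic and Non-Monotonic Reasoning

We now return to rule bases, which we assume to be finite, free of constants and formulated over $\mathcal R_0$. A *closed path rule* has the form $r_1(x_0,x_1)\wedge\dots\wedge r_l(x_{l-1},x_l)\rightarrow r(x_0,x_l)$.

**Proposition 3.** *Let $\mathcal P$ be a Datalog program with stratified negation, in which every rule is a closed path rule or has at most three variables. For $\mathcal G$ as in Section 2, some wide model simulates the completion defined by $\mathcal P$ on $\mathcal G$.*

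*Proof.* The body of a closed path rule can be expressed with three variables by reusing quantified variables. Each round of rule applications is thus defined by three-variable formulas in the relations from the previous round. Substituting such formulas into one another needs no further variables. Since finitely many rounds suffice on $\mathcal G$, the completion is invariant, and Theorem 1 applies. ∎

**Example 1.** Let $\mathcal R_0$ be a set of attributes, and encode the fact that $e$ has attribute $a$ by the triple $(e,a,e)$. The colour of $(e,e)$ determines the known attributes of $e$. Any way of inferring attributes from the known ones is therefore invariant. This includes both the propositional and the ranking-based consequence relations from Schockaert (2021). There is no conflict with his counterexamples, which concern the pooling of fixed attribute vectors.

It is common to add an inverse triple $(f,r^{-1},e)$ for each triple $(e,r,f)$ before training (Lacroix et al., 2018). In that case, the original relations can be predicted from their training scores.

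**Proposition 4.** *Let $\mathcal G$ be as in Section 2 and let $Q$ be invariant. After adding inverse triples for $\mathcal R_0$, there is a wide model such that, for every $G\in\mathcal G$, every minimiser and every $r\in\mathcal R_0$, we have $\sigma(S_r(e,f))\ge1/2$ iff $(e,r,f)\in Q(G)$.*

*Proof.* The inverse relations and $\mathit{eq}$ by themselves induce the same algebra $\mathcal C$. Applying the construction from Theorem 1 to these relations gives labelling matrices $\tilde W_r$ whose scores are within $1/2$ of $Q_r$. Now set $W_r=\delta\tilde W_r$ for the original relations. For $\delta=0$, these relations only add a constant to (1). By Lemma 1(3), the labelling scores of all minimisers keep their signs for small $\delta>0$, and $S_r$ is $\delta$ times the labelling score. ∎

## 6. Concluding Remarks

Under the conditions of Section 2, fitting a wide bilinear model with the logistic loss is exactly as expressive as three-variable counting logic. The non-linearity needed for reasoning thus does not have to appear in the scoring function, since the loss can supply it. Counterexample 2 shows that the choice of loss matters, so the expressivity of an embedding method cannot be judged from its scoring function alone.

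Our analysis concerns what can be represented, and gives no guarantee that suitable relation matrices will be learned. The matrices depend on $\mathcal G$, the number $c$ can be exponential in the size of the graphs when $\mathcal G$ is large, and we give no bound on the numerical precision required. It remains open which dependencies can be captured by one model on graphs of all sizes. Proposition 1 also does not cover models that are not wide, where the objective may have spurious local minima.

## Appendix A. Proof of Lemma 1

The objective is jointly continuous in $(W,E)$ and is at least $\frac12\|E\|^2$, while its value at $E=0$ does not depend on $W$. Minimisers thus exist and lie in a fixed ball. Passing to the limit in the inequality that defines a minimiser gives part 3.

By wideness, $X$ ranges over all positive semidefinite matrices of order $kn$. The objective is convex in $X$, with gradient $M/2$. Hence $X$ is optimal iff $M\succeq0$ and $\langle M,X\rangle=0$, which is the condition in part 1.

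At a local minimiser, the gradient $ME$ with respect to $E$ vanishes. Since $m>kn$, there is a unit vector $z$ with $Ez=0$. For any vector $x$, replacing $E$ by $E+\eta xz^\top$ replaces $X$ by $X+\eta^2xx^\top$. Local optimality therefore gives $x^\top Mx\ge0$, so the minimiser is global.

Finally, part 2 holds because the logistic loss is strictly convex in the scores, which are linear in $X$. ∎

## Appendix B. Proof of Lemma 3

**Choosing the centre.** First take $\gamma_r=0$ for $r\in\mathcal R_0$ and $\gamma_{\mathit{eq}}=1/\mu$. For a graph with $n\ge3$ entities, let $U=I-2J/n$. This matrix is symmetric and orthogonal, and has no zero entries. For small $\mu>0$, define $a$, $b$ and $S^0$ by
$$\sigma(-a)=\mu(1-2/n),\qquad\sigma(-b)=2\mu/n,\qquad S^0=(a+b)I-bJ.$$
The scores $S_{\mathit{eq}}=S^0$ have residual $Y_{\mathit{eq}}=\mu U$. The symmetric matrix $US^0$ has eigenvalue $a+b$ on $\mathbf 1^\perp$ and eigenvalue $(n-1)b-a$ on $\mathbf 1$. As $\mu\to0$, we have $a,b\to\infty$ and $a/b\to1$. We can thus fix $\mu$ such that $US^0\succ0$ for all graphs in $\mathcal G$.

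Choose $E_0$ with $E_0E_0^\top=\mu US^0$, put $E_{\mathit{eq}}=UE_0$, and let the other components be zero. Then $S_{\mathit{eq}}=S^0$. Moreover, $M$ is the direct sum of $\begin{pmatrix}I&-U\\-U&I\end{pmatrix}$ and an identity matrix, so $M\succeq0$ and $ME=0$. By Lemma 1, the optimal $\mathit{eq}$-scores are $S^0$. This matrix is invertible, with $S^0(S^{0\top}S^0)^{-1/2}=U$.

By continuity of the optimal scores, we can now choose small $\gamma_r>0$ for $r\in\mathcal R_0$ such that property 1 holds near $S(W^\gamma)$. We take $W^\gamma$ and $S(W^\gamma)$ as the centres of $\mathcal W$ and $\mathcal S$.

**The form of the minimisers.** For $\rho\in\mathbb M$ with $\rho\succ0$ and $T\in\mathbb M^{\mathcal R}$, let $X(\rho,T)$ be the positive semidefinite matrix with blocks
$$X_{00}=\rho,\qquad X_{s0}=X_{0s}^\top=T_s,\qquad X_{st}=T_s\rho^{-1}T_t^\top.$$
Any embedding for which $X_{00}\succ0$ and $E_s=B_sE_0$, for some matrices $B_s$, has a Gram matrix of this form.

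At the centre, $S_{\mathit{eq}}=\gamma_{\mathit{eq}}E_{\mathit{eq}}E_0^\top$ is invertible, so $X_{00}\succ0$. The equation $ME=0$ gives $E_s=\gamma_sY_sE_0$. Every minimiser thus has Gram matrix $X(\rho,T)$ with $T_s=S_s/\gamma_s$, where $\rho$ minimises
$$\tfrac12\big(\operatorname{tr}\rho+\operatorname{tr}(H\rho^{-1})\big),\qquad H=\sum_r\gamma_r^{-2}S_r^\top S_r\succ0.\tag{6}$$
The only positive definite critical point of (6) is $\rho=H^{1/2}$, so the optimal Gram matrix is unique. This critical point is non-degenerate: the second derivative in a symmetric direction $V\ne0$ is $\operatorname{tr}(V\rho^{-1}V)>0$.

For $W$ near the centre, all optimal Gram matrices are close to this one, by Lemma 1(3). As the residuals are bounded, the principal submatrix of $M$ on the components in $\mathcal R$ is close to the identity. We can thus solve $ME=0$ for these components, which gives $E_s=B_sE_0$. The optimal Gram matrices are therefore still of the form $X(\rho,T)$.

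**Defining $\Omega$.** The scores of $X(\rho,T)$ under $W$ are a rational function of $(\rho,T,W)$, which equals $(\gamma_rT_r)_r$ for base models. By the implicit function theorem, we can locally express $T$ as a Nash function of $(\rho,S,W)$. Let $\phi(\rho,S,W)=\frac12\operatorname{tr}X(\rho,T)$. For base models, this is (6).

By non-degeneracy, the equation $\partial_\rho\phi=0$ has a locally unique Nash solution $\rho(S,W)$. We define
$$\Omega(S,W)=\phi(\rho(S,W),S,W).$$
We choose $\mathcal S$ and then $\mathcal W$ small enough for all local statements in this appendix to hold, with $S(W)\in\mathcal S$ for $W\in\mathcal W$, and with $\gamma_r>0$ for all base models in $\mathcal W$.

**Property 2.** Write $L(S)$ for the total logistic loss, so that $\nabla L=-Y$. Consider the model $W$ with the weight decay multiplied by $\kappa$, for $\kappa$ close to 1. Its minimisers are those for $W/\kappa$, divided by $\sqrt\kappa$. They thus have scores $S(W/\kappa)$ and lie in the coordinate neighbourhood described above. In the coordinates $(\rho,S)$, they minimise $L(S)+\kappa\phi(\rho,S,W)$. This gives
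$$X_{00}=\rho(S,W)\qquad\text{and}\qquad Y=\kappa\nabla\Omega(S,W).$$
For $\kappa=1$, the first equation shows that $X_{00}$ is unique and invertible. The second shows that $S(W)$ solves $\nabla L+\nabla\Omega=0$. At the centre, $\Omega=\operatorname{tr}H^{1/2}$ is the nuclear norm of the matrix obtained by stacking the $S_r/\gamma_r$, which is convex in $S$. The Hessian of $L+\Omega$ is therefore positive definite there. By the implicit function theorem, the continuous map $S(W)$ is analytic near the centre.

**Property 3.** For a base model, (6) gives $\rho(S,W^\gamma)=H^{1/2}$. This yields the stated expressions for $\Omega$, $\nabla\Omega$ and the blocks of $X(\rho,T)$.

For the remaining derivative, fix $(\rho,T)$ and vary $W_r[i,j]$. The value $\frac12\operatorname{tr}X(\rho,T)$ stays constant, while $S_r$ changes at rate $X_{ij}$. Hence
$$\frac{\partial\phi}{\partial W_r[i,j]}+\langle\partial_{S_r}\phi,X_{ij}\rangle=0.$$
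Since $\partial_\rho\phi=0$ at $\rho(S,W)$, the same identity holds with $\Omega$ in place of $\phi$. Substituting $(\nabla\Omega)_r=w_rS_r\rho^{-1}$ completes the proof. ∎
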